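# Distributed global solution of the nonconvex Optimal Power Flow problem in smoothed polynomial time on networks of bounded treewidth

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Optimal Power Flow (OPF) problem is NP-hard even on trees, and distributed algorithms for it usually solve a convex relaxation or seek a local optimum. We show that on trees, and on all networks of bounded treewidth, small random perturbations remove this hardness. In our scheme, neighboring agents exchange a quadratic regularization term and a finite list of boundary prices. With hard voltage limits and linear penalties on the other limits, it always reaches global accuracy $\epsilon$ in a number of sweeps logarithmic in $1/\epsilon$. Suppose that the prices of all monitored quantities, including reactive powers and squared voltages, carry independent noise of size $\sigma$. Then, with probability $1-\delta$, the total computation and communication are polynomial in the input size, the magnitude of the data, $1/\sigma$, $1/\delta$ and $\log(1/\epsilon)$. The same complexity bound holds when all limits are hard, provided that the inequality limits are widened by a random margin of at most $\sigma$ and that the load equations have a uniformly nondegenerate Jacobian in the operating range. No relaxation is assumed to be exact. Unless NP = RP, the margin cannot be omitted, and perturbing only the active power prices is not enough.**

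***Index Terms*— distributed algorithms, global optimization, power systems, smoothed analysis**

## I. INTRODUCTION

The OPF problem asks for the cheapest operating point of a power network that serves the loads and respects the physical limits. When several operators share the network, each should work with its own model and communicate only about its boundary. Devane and Lestas [1], [2] studied this task for regions interconnected over a tree. They showed that plain dual decomposition can fail when a range of voltages is optimal, and that quadratic regularization about local auxiliary variables restores convergence in continuous time.

Their guarantee concerns the semidefinite relaxation [3], which solves the physical problem only under additional conditions [4], [5]. Distributed methods for the nonconvex problem, such as [6], converge to stationary points. The obstacle is that OPF is NP-hard even on trees [7]. The strongest general guarantees that we know of are the approximation schemes of Bienstock and Muñoz [8] for bounded treewidth and of Dvijotham et al. [9] for trees. Their cost is polynomial in $1/\epsilon$, and hence exponential in the number of correct digits. Even box-constrained quadratic programming is strongly NP-hard at treewidth two [10].

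In this paper we obtain a cost that is polynomial in both the network size and the number of digits, in the smoothed sense of Spielman and Teng [11]. We assume bounded treewidth, polynomially bounded data and small random prices on all monitored quantities. For hard limits we also need a random margin and a load-flow regularity assumption. To our knowledge, this is the first smoothed polynomial bound for the nonconvex OPF problem.

The closest precedent is the theorem of Beier and Vöcking [12], which converts pseudopolynomial algorithms for binary problems into smoothed polynomial ones by an isolation argument [13]. In a continuous problem there is no gap between the best and the second-best solution. Generic quadratic growth is known qualitatively [14], but it locates the optimum only to distance of order $h$ at accuracy $h^2$, while the constraints must be resolved to order $h^2$. A uniform grid therefore still grows as a power of $1/h$. We show that, in a suitable local norm and after a linear term is removed, the rescaled problem is Lipschitz uniformly in $h$. The auxiliary variables of a regularization like that of [1] can then be enumerated, and the resulting boundary prices form a short list. The role of second-order accuracy is familiar from branch and bound [15], and pruned minima of quadratics from max-plus methods [16]. Our treatment of hard limits quantifies Clarke's observation that almost every right-hand side is calm [17].

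Section II formulates the problem and the algorithms. Section III proves the guarantees, section IV shows by an example why the perturbations are needed, and section V concludes.

## II. DISTRIBUTED ALGORITHMS

### A. Problem formulation

Consider a connected network with complex bus voltages $V_k$, line admittances $y_{kl}$ and shunt admittances $y_k$. Bus $0$ is the phase reference. The flows and injections are

$$S_{kl}=\bar y_{kl}\big(|V_k|^2-V_k\bar V_l\big),\qquad P_k+\mathrm iQ_k=\bar y_k|V_k|^2+\sum_l S_{kl}. \tag{1}$$

We use the following notation.

- The *monitored quantities* $\pi_1(V),\dots,\pi_m(V)$ include $P_k$, $Q_k$ and $|V_k|^2$ at every bus. In a meshed network they also include the active and reactive flow at one end of each line outside a fixed spanning tree. Further Hermitian forms in the end voltages of a line, such as squared currents, may be added.
- Each $\pi_i$ has limits $\underline\pi_i\le\overline\pi_i$, a convex quadratic cost $f_i$ (possibly zero), and an additional price $c_i\in[-1,1]$.
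- The number $B\ge2$ bounds the magnitudes of all admittances, limits and coefficients. Moreover $|y_{kl}|\ge1/B$, and the lower limits on $|V_k|^2$ are at least $1/B$.
- A tree decomposition of width $\omega\ge1$ is given. Radial networks have $\omega=1$. For a tree of regions as in [1], one may take the largest regional width.
- The unperturbed data are rational, $\epsilon\in(0,1]$ is the tolerance, and $T$ is the bit length of the data plus $\log_2(1/\epsilon)$.

Let $\mathcal V$ be the set of $V$ with $V_0>0$ that meet the voltage limits. Define

$$C(V)=\sum_i\big(f_i(\pi_i(V))+c_i\pi_i(V)\big),\qquad \nu(V)=\sum_i\operatorname{dist}\big(\pi_i(V),[\underline\pi_i,\overline\pi_i]\big).$$

The OPF problem is

$$\underset{V\in\mathcal V}{\text{minimize}}\ \ C(V)\quad\text{subject to}\quad\nu(V)=0. \tag{2}$$

Its penalized form, with integer penalty price $\Lambda\ge1$ and optimal value $\Phi^*$, is

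$$\underset{V\in\mathcal V}{\text{minimize}}\ \ \Phi_\Lambda(V)=C(V)+\Lambda\nu(V). \tag{3}$$

Both problems retain the exact equations (1). We write $\mathrm{poly}$ for a positive bound, varying between occurrences, that is a fixed polynomial in $m$, $B$ and, where it is present, $\Lambda$.

### B. Decomposition over a tree

We call the nodes of the tree decomposition *agents*. An operator may run many agents. After duplicating bags, there are $R=O(m)$ agents, each has at most three neighbors, and each line quantity has an agent of its own.

Assign every term of every $\pi_i$ to an agent whose bag contains the buses involved. The agents containing bus $k$ form a subtree, along which we accumulate each quantity of bus $k$. That is, each of these agents gets a partial-sum variable, whose *residual* is the variable minus its children's variables minus the agent's own terms. A line quantity needs one such variable. Let $s_i$ be the final sum for $\pi_i$.

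The vector $x$ collects the partial sums and the real and imaginary parts of $V$, with $V_0$ real. Let $e(x)$ be the sum of the absolute residuals and of the distances of the $|V_k|^2$ from their permitted intervals. Put

$$F(x)=\sum_i\Big(f_i(s_i)+c_is_i+\Lambda\operatorname{dist}(s_i,[\underline\pi_i,\overline\pi_i])\Big)+\Lambda'e(x)+|V_0|-V_0. \tag{4}$$

Given $x$, let $\tilde V$ be obtained by scaling each $V_k$ to the nearest permitted modulus, with phase zero if $V_k=0$. Let $\tilde x$ consist of $\tilde V$ and its exact partial sums. Let $\hat V(x)$ be whichever of $\pm\tilde V$ lies in $\mathcal V$.

*Lemma 1:* There is $\Lambda'=\mathrm{poly}$, with $\Lambda'\ge2$, such that all $x$ satisfy $|x-\tilde x|\le\mathrm{poly}\cdot e(x)$ and

$$F(x)\ge\Phi_\Lambda(\hat V(x))+\tfrac12\Lambda'e(x)+|V_0|-V_0.$$

In particular, $F^*:=\min F$ equals $\Phi^*$.

*Proof:* We have $|V_k-\tilde V_k|\le\min\{\sqrt B\,e,\sqrt e\}$. Each quadratic term therefore changes by at most $\mathrm{poly}\cdot e$ when $V$ is replaced by $\tilde V$. Adding the residuals gives the first claim. Each summand in (4) is convex in $s_i$ and has a subgradient of size at most $\mathrm{poly}$ at $\pi_i(\tilde V)=\pi_i(\hat V)$. This gives the inequality. Finally, $F=\Phi_\Lambda$ when $V\in\mathcal V$ and the partial sums are exact. ∎

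Since $2\operatorname{dist}(t,[a,b])=|t-a|+|t-b|-(b-a)$, the function $F$ has the form

$$F(x)=\sum_{\mathcal I}F_{\mathcal I}(x_{\mathcal I}),\qquad F_{\mathcal I}=f_{\mathcal I}+\sum_{g\in\mathcal G_{\mathcal I}}|g|. \tag{5}$$

Here $f_{\mathcal I}$ and the functions $g$ are quadratics, not necessarily convex. The subvector $x_{\mathcal I}$ has at most $d=O(\omega)$ coordinates, and the agents holding any one coordinate form a subtree. By Lemma 1, there is an integer $H=\mathrm{poly}$ such that, for all $\mathcal I$ and $x$,

$$\sum_{g\in\mathcal G_{\mathcal I}\cup\{f_{\mathcal I}\}}\big(1+|g(0)|+|\nabla g(0)|+\|\nabla^2g\|\big)\le H,\qquad F(x)\ge\frac{|x|}{H}-H. \tag{6}$$

### C. The algorithms

Algorithm 1 applies to any function satisfying (5) and (6). Write $\operatorname{sq}(t)=\operatorname{sign}(t)\sqrt{|t|}$ and define

$$\Delta_{\mathcal I}(x,x')=\max\Big\{|x_{\mathcal I}-x'_{\mathcal I}|_\infty,\ \max_{g\in\mathcal G_{\mathcal I}}|\operatorname{sq}g(x)-\operatorname{sq}g(x')|\Big\},\qquad \Delta=\max_{\mathcal I}\Delta_{\mathcal I}.$$

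Let $h_0$ be the least power of two with $h_0^2\ge2RH$. By (6), the set $\{F\le F^*+h_0^2\}$ contains $0$ and has radius polynomial in $R$ and $H$. Fix an integer $\Gamma$, polynomial in $R$ and $H$, that bounds its $\Delta$-diameter and the Lipschitz constant of $F$ on its unit neighborhood.

The state of the algorithm is a center $z$, a scale $h$ and an integer $K\ge1$. Write $x=z+hw$. Put $a_g=|g(z)|+h^2$, and choose $\varsigma_g\in\{\pm1\}$ with $\varsigma_gg(z)=|g(z)|$. On its own coordinates, agent $\mathcal I$ forms

$$\begin{aligned}
\|w\|_{\mathcal I}^2&=|w|^2+\sum_{g\in\mathcal G_{\mathcal I}}\frac{(\nabla g(z)\cdot w)^2}{a_g},\\
\ell_{\mathcal I}(w)&=h^{-1}\Big(\nabla f_{\mathcal I}(z)+\sum_{g\in\mathcal G_{\mathcal I}}\varsigma_g\nabla g(z)\Big)\cdot w,\\
r_{\mathcal I}(w)&=h^{-2}\big(F_{\mathcal I}(z+hw)-F_{\mathcal I}(z)\big)-\ell_{\mathcal I}(w).
\end{aligned}$$

Set

$$\rho=5dHK^2+1,\qquad L=11H\rho,\qquad M=100R^2L^2.$$

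Take a rational basis that is orthogonal for $\|\cdot\|_{\mathcal I}$ and has lengths in $[1/2,1]$. Let $\mathcal P_{\mathcal I}$ consist of the points of norm at most $\rho$ whose coordinates in this basis are multiples of $1/(dM)$. There are at most $(1+4dM\rho)^d$ of them, and every point of norm at most $\rho-1$ is within $1/M$ of one. These are the candidate auxiliary variables. Each $p\in\mathcal P_{\mathcal I}$ defines a regularized objective

$$q_{\mathcal I,p}(w)=\ell_{\mathcal I}(w)+r_{\mathcal I}(p)+M\|w-p\|_{\mathcal I}^2.$$

For neighbors $\mathcal I$ and $\mathcal J$, let $u$ denote their shared coordinates. Let $\|u\|_{\mathcal{IJ}}^2$ be the minimum of $\sum_{\mathcal K}\|w_{\mathcal K}\|_{\mathcal K}^2$ given $u$, the sum running over the agents on $\mathcal I$'s side of the edge. A message is a list of quadratics

$$M\|u\|_{\mathcal{IJ}}^2+\lambda\cdot u+\gamma, \tag{7}$$

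and $\mu_{\mathcal{IJ}}(u)$ denotes their minimum. Distances between prices $\lambda$ are measured in the norm dual to $\|\cdot\|_{\mathcal{IJ}}$. A *sweep* is one pass from the leaves to a fixed root and one pass back. Each stage below takes two sweeps.

---

**Algorithm 1** Regularized decomposition with lists of prices.

Set $z=0$, $h=h_0$, $K=\Gamma$.

**while** $h^2>\epsilon$ **do**

1. Compute all messages in one sweep. To form $\mu_{\mathcal{IJ}}$, agent $\mathcal I$ considers every choice of one $q_{\mathcal I,p}$ and one entry of each $\mu_{\mathcal{KI}}$, $\mathcal K\ne\mathcal J$. It adds them and minimizes over the coordinates not shared with $\mathcal J$, obtaining a quadratic (7). It scans the results in order of increasing $\gamma$, keeping an entry exactly when its price is farther than $1/M$ from all prices already kept.
2. Each agent computes $\beta_{\mathcal I}(p)=\min_{w_{\mathcal I}}\big(q_{\mathcal I,p}+\sum_{\mathcal K}\mu_{\mathcal{KI}}\big)$ for all $p\in\mathcal P_{\mathcal I}$. Let $\beta$ be the least such value at the root.
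3. Trace back the choices attaining $\beta$ to obtain a vector $w^\circ$. Round $z+hw^\circ$ to a dyadic vector $z^+$, with error at most $\min\{1,h^2/(5\Gamma)\}$.
4. Call $p\in\mathcal P_{\mathcal I}$ a *survivor* if $\beta_{\mathcal I}(p)\le\beta+0.03$. Let $D$ be the maximum of $\Delta_{\mathcal I}(z+hp,z^+)$ over all agents and survivors.
5. Set $K$ to an integer in $[2D/h+2,\,2D/h+4]$. Then set $z\leftarrow z^+$ and $h\leftarrow h/2$.

**end while**

Return $z$. For problem (3), the answer is $\hat V(z)$.

---

For hard limits, let $\bar C=\mathrm{poly}$ bound $|C(V)|$ whenever all $|V_k|^2\le B+1$.

---

**Algorithm 2** Solution of the OPF problem with hard limits.

**for** $\Lambda=1,2,4,\dots$ **do**

1. Apply Algorithm 1 to (3) with tolerance $\epsilon/2$, obtaining $V$.
2. If $\Phi_\Lambda(V)>\bar C+1$, report that (2) is infeasible and stop.
3. If $\nu(V)\le\epsilon$, return $V$.

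**end for**

---

## III. GUARANTEED CONVERGENCE AND COMPLEXITY RESULTS

### A. Convergence on every instance

The cost of Algorithm 1 is governed by the condition number

$$\kappa(h)=h^{-1}\operatorname{diam}_\Delta\{x:F(x)\le F^*+h^2\},$$

which the algorithm does not need to know.

*Theorem 1:* Let $F$ have rational coefficients and satisfy (5) and (6) on a tree of degree at most three. Then the following hold.

1) *Global convergence:* After every stage, $F(z)\le F^*+h^2$ and $\Delta(z,x^*)\le Kh$ for every global minimizer $x^*$. Thus $F(z)\le F^*+\epsilon$ after $O(\log(2RH/\epsilon))$ sweeps.

2) *Complexity:* After every stage, $K\le\kappa(h)+6$. A stage that starts with the value $K$ uses $(2dRHK)^{O(d)}T^{O(1)}$ bit operations and transmitted bits.

The proof rests on estimates whose constants do not depend on $h$. For real $t,t'$ and $\eta=|\operatorname{sq}t-\operatorname{sq}t'|$, checking equal and opposite signs gives

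$$\eta\le\sqrt{2|t-t'|},\qquad \tfrac12\eta\sqrt{\max\{|t|,|t'|\}}\le|t-t'|\le\eta\big(2\sqrt{|t'|}+\eta\big). \tag{8}$$

*Lemma 2:* Fix an agent and omit its index. Let $\varrho\ge1$.

(a) The function $r$ is $11H\varrho$-Lipschitz for $\|\cdot\|$ on the ball $\|w\|\le\varrho$.

(b) If $w,w'$ lie in this ball and $\|w-w'\|\le1/(10H\varrho)$, then $\Delta(z+hw,z+hw')\le h$.

(c) If $\Delta(z+hw,z)\le Kh$, then $\|w\|\le5dHK^2$.

*Proof:* Put $H_g=1+\|\nabla^2g\|$ and $G(w)=g(z+hw)$. On the ball, $G$ has Lipschitz constant $h\sqrt{a_g}+H_g\varrho h^2$. Call $g$ *far* if $\sqrt{a_g}\ge4H_g\varrho h$, and *near* otherwise.

If $g$ is near, the Lipschitz constant is at most $5H_g\varrho h^2$. If $g$ is far, it is at most $\frac54h\sqrt{a_g}$. In that case $|G(w)-G(0)|\le\frac5{16}a_g$ and $|G(0)|\ge\frac{15}{16}a_g$, so $\varsigma_gG\ge\frac58a_g$ throughout the ball.

(a) The function $r$ is the sum of $h^{-2}\sum_g(|G|-\varsigma_gG)$ and a quadratic form whose Hessian has norm at most $H$. Far terms vanish, and each near term is $10H_g\varrho$-Lipschitz. The total is at most $10H\varrho+H\varrho$.

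(b) The coordinates differ by at most $h$. For far $g$, the derivative of $\operatorname{sq}$ gives $|\operatorname{sq}G(w)-\operatorname{sq}G(w')|\le h\|w-w'\|\le h$. For near $g$, (8) bounds this difference by $(10H_g\varrho h^2\|w-w'\|)^{1/2}\le h$.

(c) We have $|w|^2\le dK^2$, and (8) gives $|G(w)-G(0)|\le3K^2h\sqrt{a_g}$. Hence

$$h|\nabla g(z)\cdot w|\le3K^2h\sqrt{a_g}+\tfrac12H_gh^2dK^2\le4dH_gK^2h\sqrt{a_g}.$$

It follows that $\|w\|\le|w|+4dK^2\sum_gH_g\le5dHK^2$. ∎

*Proof of Theorem 1:* The assertions of 1) hold initially. Assume them at the start of a stage. Put

$$E(w)=\sum_{\mathcal I}(\ell_{\mathcal I}+r_{\mathcal I})(w_{\mathcal I})=h^{-2}\big(F(z+hw)-F(z)\big),\qquad E^*=\min E.$$

For a selection $\mathbf p=(p_{\mathcal I})$, let $Q_{\mathbf p}=\sum_{\mathcal I}q_{\mathcal I,p_{\mathcal I}}$.

1) Take any $w_{\mathcal I}$ and $p\in\mathcal P_{\mathcal I}$, and let $t=\|w_{\mathcal I}-p\|_{\mathcal I}$. Lemma 2(a) with $\varrho=\rho+t$ gives

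$$r_{\mathcal I}(p)+Mt^2\ge r_{\mathcal I}(w_{\mathcal I})-Lt+(M-11H)t^2\ge r_{\mathcal I}(w_{\mathcal I})+\tfrac M2t^2-\tfrac{L^2}M.$$

Summing, we obtain for every $\mathbf p$ and every $w$ that

$$Q_{\mathbf p}(w)\ge E(w)-0.01+\tfrac M2\sum_{\mathcal I}\|w_{\mathcal I}-p_{\mathcal I}\|_{\mathcal I}^2. \tag{9}$$

Step 1 discards entries but never alters them. Since the holders of each coordinate form a subtree, every $\beta_{\mathcal I}(p)$ equals $\min_wQ_{\mathbf p}(w)$ for some selection with $p_{\mathcal I}=p$. In particular, $\beta\ge E^*-0.01$.

Let $x^*=z+hw^*$ be any global minimizer. By Lemma 2(c), $\|w^*_{\mathcal I}\|_{\mathcal I}\le\rho-1$. Choose $p^*_{\mathcal I}\in\mathcal P_{\mathcal I}$ within $1/M$ of $w^*_{\mathcal I}$. Then

$$Q_{\mathbf p^*}(w^*)\le E^*+R(L+1)/M\le E^*+0.01.$$

For each discarded entry there is a kept entry with no larger $\gamma$ and with price within $1/M$. Pruning therefore raises a message at the point $w^*$ by at most $\|u^*\|_{\mathcal{IJ}}/M\le\sqrt R\rho/M$. Induction along the tree toward any agent $\mathcal I$ gives

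$$\beta_{\mathcal I}(p^*_{\mathcal I})\le Q_{\mathbf p^*}(w^*)+R^{3/2}\rho/M\le E^*+0.02. \tag{10}$$

Thus $\beta\le E^*+0.02$, and (9) gives $E(w^\circ)\le E^*+0.03$. After rounding,

$$F(z^+)\le F^*+0.23h^2\le F^*+(h/2)^2.$$

By (10), every $p^*_{\mathcal I}$ survives. By Lemma 2(b), $\Delta_{\mathcal I}(x^*,z+hp^*_{\mathcal I})\le h$. Hence $\Delta(x^*,z^+)\le D+h$, which is at most the new value of $Kh$.

2) Let $p$ be a survivor at $\mathcal I$, and let $w$ minimize the corresponding $Q_{\mathbf p}$. Since $\beta_{\mathcal I}(p)\le E^*+0.05$, (9) gives

$$E(w)+\tfrac M2\|w_{\mathcal I}-p\|_{\mathcal I}^2\le E^*+0.06.$$

So $z+hw$, like $z^+$, lies in $\{F\le F^*+(h/2)^2\}$. Also $\|w_{\mathcal I}-p\|_{\mathcal I}\le M^{-1/2}$, and Lemma 2(b) with $\varrho=\rho+1$ gives $\Delta_{\mathcal I}(z+hw,z+hp)\le h$. Therefore $D\le\kappa(h/2)h/2+h$, and the new $K$ is at most $\kappa(h/2)+6$.

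It remains to bound the lists. Let $Xu$ be the linear extension of $u$ that attains $\|u\|_{\mathcal{IJ}}$. It is orthogonal, in the summed inner product, to all vectors that vanish on the shared coordinates. The price produced by a selection on $\mathcal I$'s side is consequently given by

$$\lambda\cdot u=\sum_{\mathcal K}\Big(\ell_{\mathcal K}\big((Xu)_{\mathcal K}\big)-2M\big\langle p_{\mathcal K},(Xu)_{\mathcal K}\big\rangle_{\mathcal K}\Big).$$

The first part may be of order $1/h$, but it is the same for every selection. The second has magnitude at most $2M\sqrt R\rho\,\|u\|_{\mathcal{IJ}}$. The kept prices are thus $1/M$-separated points in a ball of radius $2M\sqrt R\rho$ and dimension at most $d$. Comparing volumes, there are at most $(1+4M^2\sqrt R\rho)^d$ of them.

Each agent combines $\mathcal P_{\mathcal I}$ with at most three such lists. Every entry results from exact Gaussian elimination on a rational quadratic of polynomial bit length, and so has polynomial bit length. Rounding in step 3 prevents growth between stages, and step 5 needs $D$ only to within $h/4$. This proves the cost bound. ∎

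### B. Penalized limits

Let $0<\sigma\le1$. From now on the prices $c_i$ are independent, with densities at most $1/\sigma$. For example, they may be uniform on $[0,\sigma]$. All other data are arbitrary.

*Theorem 2:* For every realization of the prices, Algorithm 1 returns $V\in\mathcal V$ with $\Phi_\Lambda(V)\le\Phi^*+\epsilon$ after $O(\log(mB\Lambda/\epsilon))$ sweeps. Let $\delta\in(0,1)$ and $N=mB\Lambda T/(\sigma\delta)$. With probability at least $1-\delta$, the total computation and communication are at most $N^{O(\omega)}$, and $V$ is within $N^{O(1)}\sqrt\epsilon$ of every global minimizer of (3).

We first prove a continuous isolation lemma.

*Lemma 3:* Let $\Psi$ and $\xi$ be continuous functions on a compact set, with $|\xi|\le Y$. Let $c$ have density at most $1/\sigma$, and let $h>0$ and $\theta\ge2$. The probability that $\operatorname{sq}\xi$ varies by more than $\theta h$ over the $h^2$-optimal points of $\Psi+c\xi$ is at most

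$$\frac{256\,\big(1+\log_2^+(Y/h^2)\big)}{\sigma\theta^2}.$$

*Proof:* For each real $c$, let $\xi^*(c)$ be the value of $\xi$ at some minimizer. This function is nonincreasing. If $\xi_0$ is the value at an $h^2$-optimal point for $c$, then comparing that point with the minimizers for $c\mp t$ gives

$$\xi^*(c-t)\ge\xi_0-h^2/t,\qquad \xi^*(c+t)\le\xi_0+h^2/t\qquad(t>0). \tag{11}$$

Suppose that two such values satisfy $\operatorname{sq}\xi_2-\operatorname{sq}\xi_1>\theta h$. Then $\max_j|\xi_j|\ge h^2$. Choose $a\in\{h^2,2h^2,4h^2,\dots\}$ with $a\le\max_j|\xi_j|<2a$. By (8), $\xi_2-\xi_1\ge D_a:=\theta h\sqrt a/2$.

Put $t=4h^2/D_a$, and let $\xi_a^*$ be $\xi^*$ truncated to $[-2a,2a]$. By (11),

$$\xi_a^*(c-t)-\xi_a^*(c+t)\ge D_a/2.$$

For fixed $a$, the left side is nonnegative and has integral at most $8at$ over $c\in\mathbb R$. The inequality therefore holds on a set of measure at most $16at/D_a=256/\theta^2$. Sum over the values $a\le Y$. ∎

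The next lemma explains why nodal prices suffice on a radial network.

*Lemma 4:* All $V,V'\in\mathcal V$ satisfy $|V-V'|\le\mathrm{poly}\cdot\max_i|\pi_i(V)-\pi_i(V')|$.

*Proof:* Call the maximum $t$, and call the difference of any quantity between $V$ and $V'$ its error. From (1),

$$S_{lk}=\bar y_{kl}\big(|V_l|^2-|V_k|^2\big)+(\bar y_{kl}/y_{kl})\,\overline{S_{kl}}.$$

The last coefficient has modulus one, so flow errors are not amplified across a line. Lines outside the spanning tree have flow error at most $\mathrm{poly}\cdot t$ at both ends.

Root the spanning tree at bus $0$. By the balance at bus $k$, the error in the flow from $k$ to its parent is at most $\mathrm{poly}\cdot t$ plus the sum of the corresponding errors at its children. All flow errors are therefore at most $\mathrm{poly}\cdot t$. The same follows for $V_k\bar V_l=|V_k|^2-S_{kl}/\bar y_{kl}$ and, since $|V_kV_l|\ge1/B$, for its phase factor. The phase factor of $V_k$ is a product of such unit complex numbers along a path from bus $0$, and their errors add. ∎

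*Proof of Theorem 2:* The first assertion follows from Lemma 1 and Theorem 1.

Fix a scale $h$ visited by the algorithm. For each $i$ and each $b\in\{\underline\pi_i,\overline\pi_i\}$, condition on the other prices and apply Lemma 3 on $\mathcal V$ with $\xi=\pi_i-b$. Take a union bound over $i$, $b$ and the logarithmically many scales. For some $\theta=N^{O(1)}$, with probability at least $1-\delta$, every $\operatorname{sq}(\pi_i-b)$ varies by at most $\theta h$ on

$$\mathcal S_h=\{V\in\mathcal V:\Phi_\Lambda(V)\le\Phi^*+h^2\}$$

at each of these scales. As the $\pi_i$ are bounded, Lemma 4 gives

$$\operatorname{diam}\mathcal S_h\le\mathrm{poly}\cdot\theta h. \tag{12}$$

At the last scale this proves the distance claim.

We now show that $\kappa(h)\le\mathrm{poly}\cdot\theta$ on this event. For $h\ge1/\mathrm{poly}$, this follows from $\kappa(h)\le\Gamma/h$. For smaller $h$, let $F(x)\le F^*+h^2$. Lemma 1 gives

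$$\hat V(x)\in\mathcal S_h,\qquad\Lambda'e(x)\le2h^2,\qquad|V_0|-V_0\le h^2.$$

These imply $V_0\ge1/(2\sqrt B)$, so $\tilde V=\hat V$. Also $|x-\tilde x|\le\mathrm{poly}\cdot h^2$. By (12), the coordinates of $x$ vary by at most $\mathrm{poly}\cdot\theta h$.

The functions $g$ in (5) are of three kinds.

- If $g$ is $\Lambda'$ times a residual, then $|\operatorname{sq}g|\le\sqrt2h$.
- If $g$ comes from a limit, it is within $\mathrm{poly}\cdot h^2$ of $\frac\Lambda2(\pi_i(\hat V)-b)$ or $\frac{\Lambda'}2(\pi_i(\hat V)-b)$. By (8), $\operatorname{sq}g$ varies by at most $\mathrm{poly}\cdot\theta h$.
- If $g=V_0$, the same bound holds because $V_0\ge1/(2\sqrt B)$.

Hence $\kappa(h)\le N^{O(1)}$ at every stage, and Theorem 1 bounds the cost. ∎

### C. Hard limits

Let $\mathcal Z$ index equality constraints $\pi_i=\underline\pi_i=\overline\pi_i$ that are to be left unperturbed, typically the fixed loads. Let $\sigma\le1/(4B)$. Every other interval is replaced by $[\underline\pi_i-\tau,\overline\pi_i+\tau]$, where the single margin $\tau$ is uniform on $[0,\sigma]$ and independent of the prices. The widened data satisfy the bounds of section II with $2B$ in place of $B$. Below, (2), $\mathcal V$ and $\nu$ refer to the widened limits.

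*Assumption 1:* At every $V$ that meets each original limit to within $2\sigma$, the real derivative of $(\pi_i)_{i\in\mathcal Z}$ has a right inverse of norm at most $B$.

For fixed loads, this says that the operating range stays away from load-flow singularities. The assumption is void if $\mathcal Z$ is empty. It requires neither uniqueness of the load-flow solution nor any constraint qualification for the inequalities.

*Theorem 3:* Algorithm 2 always terminates. It either reports correctly that (2) is infeasible, or returns $V\in\mathcal V$ with $\nu(V)\le\epsilon$ and with $C(V)$ at most $\epsilon$ above the optimal value of (2).

Suppose that Assumption 1 holds, and let $\delta\in(0,1)$ and $N=mBT/(\sigma\delta)$. With probability at least $1-\delta$, the following hold.

1) *Complexity:* The total computation and communication are at most $N^{O(\omega)}$.

2) *Primal accuracy:* If (2) is feasible, then $V$ is within $N^{O(1)}\sqrt\epsilon$ of every exact global optimum.

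*Proof:* If (2) is feasible, its value lies between $\Phi^*$ and $\bar C$. This justifies both outputs. Unless step 2 stops the algorithm, $\Lambda\nu(V)\le2\bar C+1$, so step 3 eventually does.

Fix the prices. For $t\in[0,2\sigma]$, let $\psi(t)$ be the optimal value with margin $t$, or $\bar C+2$ if that problem is infeasible. This function is nonincreasing, with total variation at most $2\bar C+2$. Put $A=8(\bar C+1)/(\sigma\delta)$.

By the one-dimensional maximal inequality, the set of $t$ such that $\psi(t)-\psi(t+s)>As$ for some $s>0$ has measure at most $2(2\bar C+2)/A=\sigma\delta/2$. Thus, with probability at least $1-\delta/2$,

$$\psi(\tau+s)\ge\psi(\tau)-As\qquad(0\le s\le\sigma). \tag{13}$$

Take $V\in\mathcal V$ with $\nu=\nu(V)\le\nu_0$, where $\nu_0=\sigma/\mathrm{poly}$ is sufficiently small. Let $G(V)$ be the vector of residuals of the equalities in $\mathcal Z$, and let $J$ be the right inverse from Assumption 1. Then

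$$G(V+Jv)=G(V)+v+G_2(Jv),$$

where $G_2$ is homogeneous quadratic. The map $v\mapsto-G(V)-G_2(Jv)$ is a contraction of the ball $|v|\le2\nu$. Its fixed point gives a vector $V'$ that meets these equalities exactly, with $|V'-V|\le2B\nu$.

For some $A_1=\mathrm{poly}$ with $A_1\nu_0\le\sigma$, a common phase rotation of $V'$ is feasible with margin $\tau+A_1\nu$ and costs at most $C(V)+A_1\nu$. By (13),

$$C(V)\ge\psi(\tau)-(A+1)A_1\nu.$$

If instead $\nu>\nu_0$, then $C(V)\ge-\bar C\ge\psi(\tau)-(2\bar C+2)\nu/\nu_0$. So there is a deterministic integer $\Lambda_0=N^{O(1)}$ such that (13) implies

$$C(V)+\Lambda_0\nu(V)\ge\psi(\tau)\qquad\text{for all }V\in\mathcal V. \tag{14}$$

1) Let $\Lambda\ge\Lambda_0+1$. If (2) is infeasible, (14) gives $\Phi_\Lambda\ge\bar C+2$, and step 2 stops. If it is feasible, then $\Phi^*=\psi(\tau)$ and $\Phi_\Lambda\ge\Phi^*+\nu$, so $\nu(V)\le\epsilon/2$ and step 3 stops. Only $O(\log N)$ values of $\Lambda$ are therefore used. Condition on $\tau$ and apply Theorem 2 to each of them, with total failure probability $\delta/4$.

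2) If (2) is feasible, (14) shows that every exact optimum minimizes $\Phi_{\Lambda_0}$. The returned $V$ is $(\Lambda_0+1)\epsilon$-optimal for that function. Apply the argument for (12) to $\Phi_{\Lambda_0}$ with $h^2=(\Lambda_0+1)\epsilon$ and failure probability $\delta/4$. ∎

*Remark 1 (finite precision):* The real inputs $c_i$ and $\tau$ need be read only to $O(\log(\mathrm{poly}/\epsilon))$ bits. This changes $F$ and each $g$ by at most $\epsilon/100$ on the bounded sets above. Run Algorithm 1 on the truncated data with half the tolerance. The result is $\epsilon$-optimal for $F$, and at each visited scale the truncated problem has condition number at most $2\kappa(2h)+3$. The tests in Algorithm 2 have slack in the proof and may be evaluated approximately. Theorems 2 and 3 therefore count bit operations.

## IV. EXAMPLE

We now give a radial network on which the relaxation is uninformative and which shows why Theorem 3 needs its perturbations.

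### A. Formulation of the example

Given positive integers $a_1,\dots,a_n$, put $a=2\sum_ka_k$ and $b_k=1+a_k/a$. Bus $0$ is a hub with $|V_0|^2=1$ and zero injection. Each bus $k=1,\dots,n$ is joined to the hub by a line of admittance $-\mathrm ib_k$. It has shunt admittance $\mathrm ib_k/2$ and fixed injection $-\frac{399}{800}\mathrm ib_k$. These equalities form $\mathcal Z$.

A generator at bus $n+1$ is joined to the hub by a line of admittance $1$, and its cost is $P_{n+1}$. All remaining limits are wide enough to be inactive. We may take $B$ polynomial in $n$ and as large a constant as needed.

### B. Analytical study

With $V_0=1$, the equation at bus $k$ reads $\frac12|V_k|^2-V_k=-\frac{399}{800}$. The feasible states are therefore indexed by signs $\zeta\in\{\pm1\}^n$:

$$V_k=1+\frac{\zeta_k}{20},\qquad V_{n+1}=1+\mathrm iq,\qquad P_{n+1}=q^2,\qquad q=\frac1{20}\sum_k\zeta_kb_k.$$

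Order the unknowns as hub, loads, generator. The Jacobian of the equalities is then block triangular with three levels, and its diagonal blocks have bounded inverses near these states. Solving in this order shows that any $V$ with $\nu(V)\le\epsilon$ is within $\mathrm{poly}\cdot\epsilon$ of a feasible state when $\epsilon$ is small. It also verifies Assumption 1.

In the semidefinite relaxation, the entry representing $V_k\bar V_0$ may take any real value $t$ with $t^2\le2t-\frac{399}{400}$, that is, $|t-1|\le\frac1{20}$. The relaxed optimal value is always zero. For $n\ge2$ it is attained over a range of voltages, as in the example of [1].

In the physical problem, $q=0$ exactly when $\sum_k\zeta_k=0$ and $\sum_k\zeta_ka_k=0$. Otherwise $|q|\ge1/(20a)$. Deciding whether such signs exist is the partition problem with equal cardinalities, which is NP-complete [18].

*Proposition 1:* Unless NP = RP, no algorithm has the guarantees of Theorem 3, even on trees, after any one of the following changes.

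1) Only the active powers receive random prices.

2) The margin $\tau$ is omitted.

3) The dependence of the cost on $1/\sigma$ is replaced by a polynomial in $\log(1/\sigma)$.

*Proof:* Take $\delta=1/4$, prices uniform on $[0,\sigma]$, and $\epsilon=a^{-2}/\mathrm{poly}$. In cases 1) and 2), take $\sigma=1/(4B)$. Suppose that a partition exists.

In case 1), a feasible state costs $(1+c)q^2$, where $c$ is the price of $P_{n+1}$. In case 2), impose the limit $P_{n+1}\le0$, which leaves the problem feasible. In case 3), take $\sigma=\epsilon$.

In each case the returned vector is close to a state with $q^2\le\mathrm{poly}\cdot\epsilon<(20a)^{-2}$, and hence with $q=0$. Its signs give a partition, which can be verified. This takes polynomial time with probability at least $3/4$. ∎

Under the full perturbation, a price $c$ on $|V_k|^2$ adds $c\,\zeta_k/10$ to the cost, up to a constant. These terms separate the exponentially many nearly tied states.

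## V. CONCLUSIONS

On networks of bounded treewidth with polynomially bounded data, the nonconvex OPF problem can be solved globally by exchanges between neighbors, at a smoothed cost polynomial in the number of digits. Small random prices on the monitored quantities suffice when the limits other than voltage limits are penalized. Hard limits are covered with a small random margin and a nondegenerate Jacobian for the equalities left unperturbed. The guarantees on cost and constraint violation hold on every instance, whether or not a relaxation is exact.

The exponents in our bounds are large, and we have not tested the algorithms numerically. A list of prices also reveals more about a region than the single price used in [1]. Shortening the lists would help with both cost and confidentiality.
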